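# A short proof of the minimal equation system for the pickup and delivery problem with incompatibilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorovich, Méndez-Díaz and Zabala gave a minimal equation system for the polytope of their formulation of the single vehicle Pickup and Delivery Problem with Incompatibilities. Their article proves that the equations are valid and refers to a doctoral thesis for the rest. We give a short, self-contained proof of the whole result, for every incompatibility graph on $n\ge2$ requests. After a change of variables and a few row operations the system is triangular, which proves independence. Completeness follows from the routes that serve one request at a time and five patterns on at most three requests. The dimension formula is then a count.

*Keywords:* Pickup and delivery; Incompatibility; Affine hull

## 1. Introduction

In a one-to-one pickup and delivery problem, a vehicle carries each of $n$ requests from its own origin to its own destination. In the *Pickup and Delivery Problem with Incompatibilities* (PDPI), introduced by Factorovich et al. (2020), a graph lists the pairs of requests that may not be on board together.

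The main structural result of that article, Proposition 3 with its Corollary 1, gives a minimal equation system and the dimension of the polytope $P_{ITVMi}$ of one of its formulations. It makes three assertions: the equations are *valid*, they are *independent*, and they are *complete*, meaning that every valid equation is a linear combination of them. The article proves the first and refers to Factorovich (2019) for the other two.

We prove all three for every incompatibility graph and every $n\ge2$. The condition $n\ge2$ is not written in the original statement, but it is necessary: for $n=1$ the system has four equations in three variables.

The proof rests on a choice of coordinates. For each ordered pair of compatible requests we use three quantities that record how a third request interrupts the pair. They vanish when the pair is served on its own, and very few are nonzero when three requests are served together. The coefficients of a valid equation can therefore be read off from routes that combine one, two and three requests, in that order. No induction and no earlier polyhedral result is needed.

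Section 2 discusses earlier work. Section 3 defines the problem and the model, Section 4 contains the proof, and Section 5 concludes.

We use the following notation. The pickup vertices are $P=\{1,\dots,n\}$, and they also name the requests. The delivery vertex of $i$ is $i'=i+n$, and $D=\{i':i\in P\}$. The incompatibility graph is a simple undirected graph $I=(P,E_I)$, with neighborhoods $N_I(i)$ and degrees $d_I(i)$. The set of requests *compatible* with $i$ is
$$C(i)=P\setminus(N_I(i)\cup\{i\}).$$

## 2. Literature review

The affine hull of the asymmetric traveling salesman polytope is classical; see Grötschel and Padberg (1985). It corresponds to the case in which $I$ is complete. Balas et al. (1995) found the dimension of the precedence-constrained version. Dumitrescu et al. (2010) found it for the undirected pickup and delivery polytope, whose formulation goes back to Ruland and Rodin (1997). These polytopes have only arc or edge variables.

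The model and the statements proved below are due to Factorovich et al. (2020). Our Proposition 1 is a condensed form of the argument for their Proposition 2, and our validity check uses the same observations as theirs. Our new coordinates are, up to sign, the differences between the two sides of their equations (24)–(26). The contribution here is to use these differences as coordinates for *all* compatible pairs, and to derive independence and completeness from that choice.

The only earlier proof of these two properties that we know of is the one cited from Factorovich (2019). We were unable to consult that thesis, so we cannot compare the two proofs line by line or exclude some overlap.

Normalizing a valid equation and then evaluating it on chosen solutions is the standard indirect method (Nemhauser and Wolsey, 1988). Our treatment of the routes that serve one request at a time removes the depot and works with Hamiltonian paths, in the spirit of Queyranne and Wang (1993).

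## 3. Formal definition and mathematical formulation

Let $V_G=P\cup D\cup\{s,t\}$. The arcs are $(s,i)$ and $(i',t)$ for $i\in P$, and all ordered pairs of distinct vertices of $P\cup D$ other than the pairs $(i',i)$. A *route* is a Hamiltonian path from $s$ to $t$ that visits each $i$ before $i'$ and never has two incompatible requests on board together.

The *vector* $(x,z)$ of a route is binary. It has $x_{u,v}=1$ exactly when the arc $(u,v)$ is used. For $i\in P$ and $v\in(P\cup D)\setminus\{i,i'\}$, it has $z_{i,v}=1$ exactly when $v$ lies between $i$ and $i'$. We read $x_{u,v}$ as $0$ if $(u,v)$ is not an arc.

The model **ITVMi** imposes the following constraints on binary $(x,z)$. In (4)–(7), $i,j$ range over distinct requests and $u,v$ over distinct vertices of $(P\cup D)\setminus\{i,i'\}$.

$$
\begin{aligned}
&\textstyle\sum_u x_{u,v}=1 && v\in V_G\setminus\{s\} &&(1)\\
&\textstyle\sum_v x_{u,v}=1 && u\in V_G\setminus\{t\} &&(2)\\
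&\textstyle\sum_{u,v\in S}x_{u,v}\le |S|-1 && S\subset V_G,\ |S|\ge2 &&(3)\\
&x_{i,v}\le z_{i,v} && &&(4)\\
&x_{s,j}\le 1-z_{i,j} && &&(5)\\
&x_{j',t}\le 1-z_{i,j'} && &&(6)\\
&z_{i,u}+x_{u,v}+x_{v,u}\le 1+z_{i,v} && &&(7)\\
&z_{i,j}=z_{i,j'}=0 && i\in P,\ j\in N_I(i) &&(8)
\end{aligned}
$$

The polytope $P_{ITVMi}$ is the convex hull of the solutions.

**Proposition 1.** *The binary solutions of (1)–(8) are exactly the vectors of routes.*

**Proof.** The vector of a route satisfies each constraint by the definition of $x$ and $z$. Conversely, (1)–(3) make $x$ a Hamiltonian path from $s$ to $t$. Fix $i$ and delete $s,t,i,i'$ from this path. At most three segments remain, and (7) makes $z_{i,\cdot}$ constant on each. By (4)–(6), the constant is $1$ on a segment that directly follows $i$, and $0$ on one that directly follows $s$ or directly precedes $t$.

If $i'$ came before $i$, a single segment would follow $i$ and precede $t$. It would be nonempty because $(i,t)$ is not an arc, a contradiction. So $i$ precedes $i'$, and $z_{i,\cdot}$ marks the vertices between them. By (8), no request is picked up while an incompatible one is on board. □

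As in the original article, for all $j\in N_I(i)$ we delete the variables $x_{i,j},x_{j,i'},x_{j',i'},z_{i,j},z_{i,j'}$, which vanish on every route. The remaining variables are:

- $x_{s,i}$, $x_{i,i'}$, $x_{i',t}$ for $i\in P$;
- $x_{i',j}$ for distinct $i,j\in P$;
- $x_{i,j}$, $x_{j,i'}$, $x_{j',i'}$, $z_{i,j}$, $z_{i,j'}$ for $i\in P$ and $j\in C(i)$.

## 4. Polyhedral analysis

### 4.1. Minimal equation system

**Proposition 2** (Factorovich et al., 2020, Proposition 3). *For $n\ge2$ and any graph $I$, the following equations are linearly independent and define the affine hull of $P_{ITVMi}$:*

$$
\begin{aligned}
&\textstyle\sum_u x_{u,v}=1 && v\in V_G\setminus\{s\} &&(9)\\
&\textstyle\sum_v x_{u,v}=1 && u\in D\cup\{i\in P:C(i)\ne\emptyset\} &&(10)\\
&z_{i,j}+z_{j,i}=z_{i,j'}+z_{j,i'} && j\in C(i),\ i<j &&(11)\\
&x_{i,j}=z_{i,j} && C(i)=\{j\} &&(12)\\
&x_{j',i'}=z_{i,j'} && C(i)=\{j\},\ \big(|C(j)|\ge2\text{ or }i<j\big) &&(13)\\
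&z_{i,j}+x_{i,j'}=z_{i,j'}+x_{j,i'} && j\in C(i),\ i<j,\ |C(i)|,|C(j)|\ge2,\ C(i)\cap C(j)=\emptyset &&(14)\\
&x_{i,j}+z_{i,k'}=x_{k',i'}+z_{i,j} && C(i)=\{j,k\},\ j<k,\ (j,k)\in E_I &&(15)
\end{aligned}
$$

These are equations (21)–(27) of the original article, with the conditions rewritten in terms of $C(i)$; note that $|C(i)|=n-1-d_I(i)$.

**Proof.**

**Step 1: coordinates.** For $j\in C(i)$ put
$$
L_{ij}=z_{i,j}-x_{i,j},\qquad
M_{ij}=z_{i,j}-z_{i,j'}+x_{i,j'}-x_{j,i'},\qquad
R_{ij}=z_{i,j'}-x_{j',i'}.
$$
These formulas can be solved in turn for $x_{i,j}$, $z_{i,j'}$ and $x_{j',i'}$. From now on, $L_{ij},M_{ij},R_{ij}$ replace those three variables. On a route they are zero except in the following cases.

- $L_{ij}=1$ if $j$ lies between $i$ and $i'$, but not immediately after $i$.
- $R_{ij}=1$ if $j'$ lies between $i$ and $i'$, but not immediately before $i'$.
- $M_{ij}=1$ and $M_{ji}=-1$ if $i,j,i',j'$ occur in this order and $j,i'$ are not consecutive.

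For the last rule, observe that $z_{i,j}-z_{i,j'}$ is $1$ for the order $i,j,i',j'$, is $-1$ for the order $j,i,j',i'$, and is $0$ otherwise. The arc $(j,i')$ forces the first order, and the arc $(i,j')$ forces the second.

**Step 2: independence.** We apply invertible row operations to (9)–(15). First, replace (9) for $t$ by the sum of (10) over $D$ minus (9) for $t$. Next, when $C(i)\ne\emptyset$, subtract (9) for $i'$ from (10) for $i$. This gives
$$
\sum_{j\in C(i)}(M_{ij}-L_{ij}+R_{ij})=0,\tag{16}
$$
because the summand equals $x_{i,j}+x_{i,j'}-x_{j,i'}-x_{j',i'}$.

Finally, we simplify (16) when $C(i)=\{j\}$. If (13) is listed for $i$, then (12) and (13) reduce (16) to $M_{ij}=0$. Since (11) reads $M_{ij}+M_{ji}=0$, we may write this with the smaller index first. If (13) is not listed for $i$, it is listed for $j$, with $C(j)=\{i\}$. Then we already have $M_{ji}=0$, which with (11) and (12) reduces (16) to $R_{ij}=0$.

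The resulting system says that the following affine functions vanish.

| Row | Function | Range | Pivot |
|---|---|---|---|
| (a) | $L_{ij}$ and $R_{ij}$ | $C(i)=\{j\}$ | $L_{ij}$ and $R_{ij}$, respectively |
| (b) | $L_{ij}-R_{ik}$ | $C(i)=\{j,k\}$, $j<k$, $(j,k)\in E_I$ | $L_{ij}$ |
| (c) | $M_{ij}$ | $j\in C(i)$, $i<j$, $C(i)\cap C(j)=\emptyset$ | $M_{ij}$ |
| (d) | $M_{ij}+M_{ji}$ | $j\in C(i)$, $i<j$ | $M_{ji}$ |
| (e) | left side of (16) | $\lvert C(i)\rvert\ge2$ | $L_{ik}$ with $k=\max C(i)$ |
| (f) | $\sum_{u\in D,\,v\ne t}x_{u,v}-(n-1)$ | one function | the constant term |
| (g) | $\sum_u x_{u,i}-1$, $\ \sum_u x_{u,i'}-1$, $\ \sum_v x_{i',v}-1$ | $i\in P$ | $x_{s,i}$, $x_{i,i'}$, $x_{i',t}$, respectively |

Each pivot has a nonzero coefficient in its own function; for (f) this uses $n\ge2$. It occurs in no other function of the same row or of a row above. The system is therefore triangular, and hence independent.

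**Step 3: validity.** Rows (e)–(g) follow from (1) and (2), and row (d) follows from the rule for $M$. For the other rows, note that a request with a vertex between $i$ and $i'$ belongs to $C(i)$.

- If $L_{ij}$ or $R_{ij}$ is nonzero, a third request is visited while $i$ is on board, so $|C(i)|\ge2$. This gives (a).
- In (b), the requests $j$ and $k$ cannot overlap, and no other request is visited while $i$ is on board. So $L_{ij}$ and $R_{ik}$ both equal $1$ exactly when $i,k',j,i'$ occur in this order.
- If $M_{ij}\ne0$, a third request is visited while both $i$ and $j$ are on board, so $C(i)\cap C(j)\ne\emptyset$. This gives (c).

**Step 4: completeness.** Let $f$ be an affine function that vanishes on every route. By subtracting multiples of the functions in the table, from the bottom row upwards, we may assume that every pivot has coefficient zero in $f$. We must show that $f=0$. By rows (f) and (g), we can write
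$$
f=\sum_{i\ne j}w_{ij}\,x_{i',j}
+\sum_{i\in P}\sum_{j\in C(i)}\big(\beta_{ij}z_{i,j}+\gamma_{ij}x_{j,i'}+\lambda_{ij}L_{ij}+\rho_{ij}R_{ij}+\mu_{ij}M_{ij}\big).
$$

*One request at a time.* For any ordering $i_1,\dots,i_n$ of $P$, the route $s\,i_1\,i_1'\cdots i_n\,i_n'\,t$ gives $w_{i_1i_2}+\dots+w_{i_{n-1}i_n}=0$. Take a directed Hamiltonian cycle on $P$, of total $w$-weight $W$. Deleting any one arc leaves weight $0$, so each of its $n$ arcs has weight $W$. Thus $nW=W$, and $W=0$. Every ordered pair of distinct requests lies on such a cycle, so $w=0$.

Each pattern below stands for a route that starts at $s$, follows the pattern, serves the other requests one at a time, and ends at $t$. Only the pattern contributes to $f$.

*Two requests.* For $j\in C(i)$, the patterns $i\,j\,j'\,i'$ and $i\,j\,i'\,j'$ have $L=M=R=0$. They give $\beta_{ij}=0$ and $\beta_{ij}+\gamma_{ij}=0$. Hence $\beta=\gamma=0$.

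*Three requests.* Let $j,k\in C(i)$ be distinct. The first pattern below is always feasible, and the other two are feasible when $j$ and $k$ are compatible. The rules of Step 1 give
$$
\begin{aligned}
i\,j\,j'\,k\,k'\,i'&:\qquad \lambda_{ik}+\rho_{ij}=0, &&(17)\\
i\,j\,k\,k'\,j'\,i'&:\qquad \lambda_{ik}+\rho_{ik}=0, &&(18)\\
i\,j\,k\,k'\,i'\,j'&:\qquad \lambda_{ik}+\rho_{jk}+\mu_{ij}-\mu_{ji}=0. &&(19)
\end{aligned}
$$

Fix $i$. We claim that $\lambda_{ij}=\rho_{ij}=0$ for all $j\in C(i)$. If $|C(i)|=1$, these are pivot coefficients by row (a). If $|C(i)|\ge2$, let $k=\max C(i)$. Row (e) gives $\lambda_{ik}=0$, so (17) gives $\rho_{ij}=0$ for all $j\in C(i)\setminus\{k\}$. For each such $j$ we also have $\lambda_{ij}=0$:

- if $C(i)$ has a third element $h$, then $\lambda_{ij}=-\rho_{ih}=0$ by (17);
- if $C(i)=\{j,k\}$ is a compatible pair, then $\lambda_{ij}=-\rho_{ij}=0$ by (18);
- if $C(i)=\{j,k\}$ is an incompatible pair, then $L_{ij}$ is a pivot by row (b).

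Then $\rho_{ik}=-\lambda_{ij}=0$ by (17), which proves the claim.

It remains to treat $\mu$. Let $i<j$ be compatible. Row (d) gives $\mu_{ji}=0$. If there is some $k\in C(i)\cap C(j)$, then (19) gives $\mu_{ij}=0$. If there is none, row (c) does. Hence $f=0$. □

### 4.2. Dimension

**Corollary 1** (Factorovich et al., 2020, Corollary 1). *Let $n\ge2$. Let $n_1$ be the number of universal vertices of $I$, and let $n_2,n_3,n_4,n_5$ be the numbers of equations in (12), (13), (14), (15), respectively. Then*
$$
\dim P_{ITVMi}=\tfrac{11}{2}n^2-\tfrac{13}{2}n-1-9|E_I|+n_1-n_2-n_3-n_4-n_5 .
$$

**Proof.** Let $m=\binom n2-|E_I|$ be the number of compatible pairs. The list at the end of Section 3 has $n^2+2n+10m$ variables. The polytope is nonempty, and by Proposition 2 its affine hull is defined by
$$(2n+1)+(2n-n_1)+m+n_2+n_3+n_4+n_5$$
independent equations. The dimension is the difference of these two numbers. □

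## 5. Conclusions

We have proved the minimal equation system and the dimension formula of $P_{ITVMi}$ directly from the model, for every incompatibility graph on $n\ge2$ requests. The proof also explains the side conditions in (12)–(15): these equations arise where the incompatibilities rule out some of the patterns (17)–(19). Finally, it shows that the affine hull is already spanned by the routes in which all but at most three requests are served one at a time.
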